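# Optimal Tapered Windows Lose Exactly One Dimension: Linearithmic for Images, NP-Hard for Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a tapered window for weighted least squares smoothing of a $d$-dimensional signal. For $d=1$, the best rectangle is known to be optimal and computable in linearithmic time. We determine how far this extends. For $d\ge2$, an optimal window lies in a coordinate hyperplane, apart from a bounded number of points. Conversely, every $(d-1)$-dimensional staircase, joined with the mandatory flat top, is the unique optimum for some signal. The optimal window of an image can still be found in linearithmic time, but the problem is NP-hard for every $d\ge3$. For median filters, it is likewise polynomial in two dimensions and NP-hard in three.

## I. Introduction

Moving means and moving medians are standard tools for removing noise from time series, images and volumetric scans [1]. Each fits a constant to the samples around a point, with weights given by a window. For a time series, the main design choice is the window's length. For an image, shape matters too, and a classical approach selects the shape of least local variance from a short list [2].

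Gokcesu and Gokcesu [3] proved that, in one dimension, a short list loses nothing. They minimize the total weighted fitting error over symmetric tapered windows with a flat top. The error is concave in the weights and the extreme windows are rectangles, so some rectangle is optimal. It can be found in linearithmic time for the mean and in polynomial time for the median. Later work treats autoregressive [4] and leave-one-out [5] objectives, and another line of work optimizes worst-case smoothness [6], [7]. The results in [3]–[7] are one-dimensional.

In higher dimensions the extreme windows are staircases, and even images have exponentially many. Concavity does not say which of them can be optimal. Maximizing a norm over a general polytope is NP-hard [8], but that does not settle the question either, since our polytope is fixed and our quadratic form must be an autocorrelation.

We show that, up to a constant factor, the shortest list that always contains an optimum in dimension $d$ is as long as the list of all staircases in dimension $d-1$. For the mean filter on a signal of side $N$, this gives the following picture. The lower bounds on list size assume $3\nmid N$.

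| | Images ($d=2$) | Volumes ($d=3$) |
|---|---|---|
| Worst loss ratio of the best rectangle | $\Theta(N)$ | $\Theta(N^2)$ |
| Shortest sufficient list | $\Theta(N)$ | $\Theta(2^N/\sqrt N)$ |
| Finding an optimum | $O(N^2\log N)$ | NP-hard |

To our knowledge, none of these results was known.

## II. Problem Description

Fix $d\ge2$ and $N=2K+1\ge7$. Identify $\mathbb Z_N^d$ with $\Lambda=\{-K,\dots,K\}^d$. The signal $y\in\mathbb R^\Lambda$ is cyclic, and $(\tau_uy)_n=y_{n+u}$. Write $u\preceq v$ if $|u_i|\le|v_i|$ for all $i$, and let $P=\{-1,0,1\}^d$.

A *tapered window* is a probability vector $w$ on $\Lambda$ that is constant on $P$ and satisfies $w_u\ge w_v$ whenever $u\preceq v$. We minimize
$$G(w)=\min_x\sum_u w_u\|\tau_uy-x\|^2$$
over tapered windows, where the norm is Euclidean. The inner minimizer is the moving mean $x=\sum_uw_u\tau_uy$. For $d=1$, this is the problem of [3] over $\mathcal W_{symm}$ with $\epsilon=0$.

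Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

## III. Formulation over Staircases

**Definition 1.** A *staircase* is a set $S$ with $P\subseteq S\subseteq\Lambda$ such that $u\preceq v\in S$ implies $u\in S$. We identify a set with the uniform window on it. The number of $d$-dimensional staircases is $\nu_d$.

Thus $\nu_1=K$, and counting lattice paths gives $\nu_2=\binom{2K+2}{K+1}-(K+1)^2-1=\Theta(2^N/\sqrt N)$. The following is the argument of [3].

**Proposition 1.** *Some staircase is optimal. If $w$ is optimal, so is every nonempty level set $\{u:w_u\ge t\}$ with $t>0$, including the support of $w$.*

*Proof.* These level sets are staircases, and $w$ is a convex combination of them with positive coefficients. The function $G$ is concave, being a minimum of linear functions. ∎

Let $r(t)=\langle y,\tau_ty\rangle$, and let $A_S(t)$ count the pairs $(u,v)\in S^2$ with $u-v\equiv t \pmod N$. Let $\mu$ give mass $N^{-d}|\hat y(\theta)|^2$ to each frequency $\theta\in(2\pi/N)\Lambda$, and put $\phi_S(\theta)=|S|^{-1}\sum_{u\in S}e^{\mathrm i\theta\cdot u}$. For any nonempty set $S$, expanding the square gives
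$$G(S)=r(0)-\frac{\langle r,A_S\rangle}{|S|^2}=\int(1-|\phi_S|^2)\,d\mu.\tag{1}$$
For staircases, $\phi_S$ is real. A *segment* is a set of consecutive points parallel to an axis. A segment of length $\ell$ in direction $i$ has $|\phi_S|=|D_\ell(\theta_i)|$, where $D_\ell(t)=\frac{\sin(\ell t/2)}{\ell\sin(t/2)}$. For $\ell\ge2$ and $|t|\le\pi$, we have the standard estimates
$$|D_\ell(t)|\le\frac{\pi}{\ell|t|},\qquad c\min(1,\ell^2t^2)\le1-D_\ell(t)^2\le\ell^2t^2.\tag{2}$$

## IV. The Shape of an Optimal Window

In this section $y$ is nonconstant and $\lambda=\min G$. Define the roughness $\Gamma(z)=\sum_i\|\tau_{e_i}z-z\|^2$, and write $\Gamma=\Gamma(y)>0$. For $u\in P$, we have $\|\tau_uz-z\|^2\le d\,\Gamma(z)$. In particular,
$$\lambda\le G(P)\le d\,\Gamma.\tag{3}$$

We will show that a large optimal window acts almost as a projection, while its output stays rough in some direction. The window cannot afford many points displaced in that direction.

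**Lemma 1.** *Let $T\subseteq\Lambda$ be nonempty. Suppose that, for each $u\in T$, it contains the lattice box with opposite corners $0$ and $u$. Then all complex signals $a,b$ satisfy*
$$\|a-b\|^2\le\frac C{|T|}\sum_{u\in T}\|\tau_ua-b\|^2.$$
*Moreover, $1-\phi_S\le C(1-|\phi_S|)$ for every staircase $S$.*

*Proof.* Put $f(u)=\|\tau_ua-b\|$. Let $u'$ be $u/2$ rounded toward zero in each coordinate, and let $u''=u-u'$. Both maps send $T$ into $T$ and are at most $3^d$-to-one. Since $\|a-\tau_{u'}a\|=\|\tau_{u''}a-\tau_ua\|$, we have
$$\|a-b\|\le f(u)+f(u')+f(u'').$$
Squaring and summing over $T$ proves the first claim. Taking $T=S$, $a_n=e^{\mathrm i\theta\cdot n}$ and $b=-a$ gives $1+\phi_S(\theta)\ge c$, which implies the second. ∎

A segment is not an admissible window, but a long one cannot do much better than the optimum.

**Lemma 2.** *A segment $I$ of odd length $3\le\ell\le N$, centered at the origin, satisfies $G(I)\ge\lambda-C\Gamma/\ell$.*

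*Proof.* We may assume $G(I)<\lambda$. Let $z$ be the moving mean for $I$. Lemma 1 and (3) give $\|y-z\|^2\le C\Gamma$, so $\|\tau_uy-z\|^2\le C\Gamma$ for $u\in P$. Since $I\cup P$ is a staircase,
$$\lambda\ell\le\sum_{u\in I\cup P}\|\tau_uy-z\|^2\le\ell\,G(I)+C\Gamma.\qquad∎$$

**Lemma 3.** *For every $\varepsilon>0$ there is $s_*=s_*(d,\varepsilon)$ such that every optimal staircase with $|S|\ge s_*$ satisfies*
$$E:=\int|\phi_S|(1-\phi_S)\,d\mu\le\varepsilon\Gamma.$$

*Proof.* Fix $\delta\in(0,1/3)$ and an odd $\ell\ge1/\delta$. For $L$ large in terms of $\ell$ and $\delta$,
$$1-|D_L(t)|\ge(1-\delta)(1-D_\ell(t)^2),\qquad|t|\le\pi.\tag{4}$$
Indeed, if $L|t|\ge\pi/\delta$, then $|D_L(t)|\le\delta$. Otherwise, (2) bounds the left side below by $c\delta^2L^2t^2$ and the right side above by $\ell^2t^2$.

We next pack $S$ with segments of length $L$. Let $M=\lceil2dL/\delta\rceil$. Assign each point of $S\setminus[-M,M]^d$ to the first direction $i$ in which $|u_i|$ is largest. On a line in direction $i$, the points assigned to $i$ form at most two intervals. Disjoint segments of length $L$ cover all but $2L$ of them. If the line has any such point, it has more than $2M$ points of $S$, so there are at most $|S|/(2M)$ such lines per direction.

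The number of uncovered points is therefore at most $(2M+1)^d+dL|S|/M$. For large $s_*$, this is at most $\delta|S|$, and also $N\ge\ell$.

Let $\alpha_i$ be the fraction of $S$ covered in direction $i$, so $\sum_i\alpha_i\ge1-\delta$. The triangle inequality gives
$$1-|\phi_S(\theta)|\ge\sum_i\alpha_i\,(1-|D_L(\theta_i)|).$$
Integrating and applying (4), (1), Lemma 2 and (3), we obtain
$$\int(1-|\phi_S|)\,d\mu\ge(1-\delta)^2\lambda-C\Gamma/\ell\ge\lambda-C\delta\Gamma.$$
Subtracting this from $\int(1-\phi_S^2)\,d\mu=\lambda$ gives $\int|\phi_S|(1-|\phi_S|)\,d\mu\le C\delta\Gamma$. By Lemma 1, $E\le C\delta\Gamma$, and we choose $\delta$ small enough. ∎

**Lemma 4.** *The output $x$ of an optimal staircase $S$ satisfies $c\,\Gamma\le\Gamma(x)\le\Gamma$.*

*Proof.* Let $\omega(\theta)=\sum_i|e^{\mathrm i\theta_i}-1|^2$. Then $\Gamma=\int\omega\,d\mu$ and $\Gamma(x)=\int\omega\phi_S^2\,d\mu\le\Gamma$.

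The average of $\phi_B^2$ over the $2^d$ centered boxes $B$ with sides in $\{3,5\}$ is
$$q(\theta)=\prod_i\tfrac12\big(D_3(\theta_i)^2+D_5(\theta_i)^2\big).$$
Since $D_3$ and $D_5$ have no common zero, $q\ge c$. By (2), $1-q\le C\omega$. Optimality gives $\int q\,d\mu\le\int\phi_S^2\,d\mu$. Hence
$$c\lambda\le\int q(1-\phi_S^2)\,d\mu\le\int\phi_S^2(1-q)\,d\mu\le C\,\Gamma(x).$$
Finally, $\omega\le4d$ gives $\Gamma\le\Gamma(x)+4d\lambda\le C\,\Gamma(x)$. ∎

**Theorem 1.** *For every nonconstant signal and every optimal window, there is a coordinate $i$ such that at most $C$ points of the window's support have $u_i\ne0$.*

*Proof.* The support $S$ is an optimal staircase by Proposition 1. Let $x$ be its output and put $h(u)=\|\tau_uy-x\|^2-\lambda$. Then $h$ sums to zero over $S$ and has a nonnegative sum over every staircase. Parseval's identity gives
$$h(u)=\|\tau_ux-x\|^2-2\int\phi_S(1-\phi_S)\cos(\theta\cdot u)\,d\mu\ \ge\ \|\tau_ux-x\|^2-2E.\tag{5}$$

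By Lemma 4, some $i$ has $\|\tau_{e_i}x-x\|^2\ge c\,\Gamma$. Let $B=\{u\in S:u_i\ne0\}$. Apply Lemma 1 with
$$T=\{u-e_i:u\in S,\ u_i\ge1\},\qquad a=\tau_{e_i}x,\qquad b=x.$$
Since $|T|=|B|/2$, there is $c_1=c_1(d)>0$ with
$$\sum_{u\in B}\|\tau_ux-x\|^2\ge c_1|B|\,\Gamma.\tag{6}$$

The set $(S\setminus B)\cup P$ is a staircase, so $\sum_{u\in B\setminus P}h(u)\le0$. By (5), the points of $B\setminus P$ contribute at most $2E|B|$ to the sum in (6). Those of $B\cap P$ contribute at most $3^dd\,\Gamma$. Thus
$$c_1|B|\,\Gamma\le2E|B|+3^dd\,\Gamma.$$
Apply Lemma 3 with $\varepsilon=c_1/4$. Either $|B|\le|S|<s_*$, or $|B|\le2\cdot3^dd/c_1$. ∎

## V. Designing the Signal

We now show that nothing restricts the shape inside the hyperplane.

**Definition 2.** For a $(d-1)$-dimensional staircase $T$, let $S_T=(T\times\{0\})\cup P$. Staircases of this form are *flat*.

The main step is an autocorrelation with strictly positive spectrum for which all flat staircases tie. Let $p=3^{d-1}$. Let $g(0)=6$, $g(\pm1)=4$, $g(\pm2)=1$, and $g=0$ elsewhere on $\mathbb Z_N$. Define
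$$r^*(t)=g(t_d)+8p\,\mathbf 1[t=0]-3p\,\mathbf 1[t=\pm2e_d].$$
Adding a diagonal term to make a quadratic form definite is a familiar device [9]. Here that term favors small windows, and the other two terms cancel this preference exactly.

**Lemma 5.** *We have $\widehat{r^*}\ge2p$. The quantity $F(S)=6|S|^2-\langle r^*,A_S\rangle$ is zero for flat staircases and at least $1$ for all others.*

*Proof.* The transform of $g$ is $(2+2\cos\theta_d)^2\ge0$. The other terms have transform $8p-6p\cos2\theta_d\ge2p$.

Let $s_j$ count the points of $S$ with $u_d=j$, and let $a=|S|-s_0$. Then $a\ge2p$, with equality exactly when $S$ is flat, and
$$F(S)=\sum_{j,k}s_js_k\big(6-g(j-k)\big)-8p(s_0+a)+6pA_S(2e_d).$$
For flat $S$, the three terms are $8ps_0+10p^2$, $-8ps_0-16p^2$ and $6p^2$. They sum to zero.

For general $S$, the pairs $(j,k)$ with exactly one zero index contribute at least $4s_0a+16s_0s_K$, because $g(K)=0$. Pairs of opposite signs have $6-g\ge5$, except for $\{j,k\}=\{K,-K\}$, where $6-g=2$. They contribute at least $\frac52a^2-6s_K^2$. Using $s_K\le s_0$ and $A_S(2e_d)\ge p$, we obtain
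$$F(S)\ge(a-2p)\left(4s_0+\tfrac52a-3p\right),$$
which is at least $1$ when $a>2p$. ∎

**Definition 3.** A function $H$ on $(d-1)$-dimensional staircases is *realized* by an even function $\rho:\mathbb Z_N^d\to\mathbb R$ if $H(T)=\langle\rho,A_{S_T}\rangle$ for all $T$.

Since $A_S$ is even, any linear combination of the counts $A_{S_T}(t)$ is realized by symmetrizing its coefficients.

**Lemma 6.** *Let $\rho$ realize $H$, and let $0<\eta\le1$ satisfy $2\eta N^d\|\rho\|_1\le1$. There are a signal and a number $\beta$ such that*
$$G(S_T)=\beta+\frac{\eta H(T)}{|S_T|^2}\quad\text{for all }T,\qquad G(S)\ge\beta+\frac1{2|S|^2}\quad\text{for nonflat }S.$$

*Proof.* The even function $r=r^*-\eta\rho$ has a positive transform. The inverse transform of $\sqrt{\hat r}$ is therefore a real signal with autocorrelation $r$. With $\beta=r(0)-6$, equation (1) becomes
$$G(S)=\beta+\frac{F(S)+\eta\langle\rho,A_S\rangle}{|S|^2}.$$
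Since $0\le A_S\le N^d$, we have $\eta|\langle\rho,A_S\rangle|\le1/2$. Now apply Lemma 5. ∎

**Lemma 7.** *If $3\nmid N$, the constant $1$ and each indicator $\mathbf 1[v\in T]$ are realized by explicit rational functions $\rho$ with $\|\rho\|_1\le(2N)^{d-1}$.*

*Proof.* Let $P'=\{-1,0,1\}^{d-1}$. Counting pairs in different layers gives
$$A_{S_T}(2e_d)=p,\qquad A_{S_T}((t,1))=2\,|T\cap(t+P')|.$$
The first identity handles the constant. For the indicators, it suffices to write a point mass as a combination of translates of $\mathbf 1_{P'}$.

Choose $j\in\{1,2\}$ with $jN+1=3k$. On $\mathbb Z_N$, a run of $k$ consecutive intervals of length three covers one point $j+1$ times and all others $j$ times. Subtracting $j/3$ times the sum of all $N$ such intervals leaves a point mass. The coefficients have absolute sum at most $2N$. Take the product over $d-1$ coordinates. ∎

**Theorem 2.** *If $3\nmid N$, every flat staircase is the unique optimal window for some signal.*

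*Proof.* Given $T_0$, the function $H(T)=|T\triangle T_0|-\frac12$ is affine in the indicators, so Lemma 7 realizes it. For the signal of Lemma 6, $S_{T_0}$ is the only staircase with loss below $\beta$. Proposition 1 gives uniqueness among all tapered windows. ∎

**Corollary 1.** *Some list of at most $C\nu_{d-1}$ windows contains an optimum for every signal. If $3\nmid N$, every such list has at least $\nu_{d-1}$ members.*

*Proof.* By monotonicity, the exceptional points in Theorem 1 lie in $[-C,C]^d$, so there are boundedly many choices for them. The remaining points form a $(d-1)$-dimensional staircase. For constant signals, all windows are optimal. The lower bound follows from Theorem 2. ∎

**Corollary 2.** *Over nonconstant signals, the worst ratio between the loss of the best rectangular staircase and the optimal loss is $\Theta(N^{d-1})$.*

*Proof.* An optimal staircase has $|S|\le N^{d-1}+C$ and $|S|G(S)\ge|P|G(P)$. This gives the upper bound. For $y_n=\mathbf 1[n_d=0]$, equation (1) gives $G(S)=N^{d-1}(1-\sum_js_j^2/|S|^2)$. This is at least $\frac23N^{d-1}$ for every rectangle, and at most $4p$ for the largest flat staircase. ∎

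## VI. Complexity of Finding the Window

**Corollary 3.** *An optimal window can be found with $O(N^2\log N)$ arithmetic operations for $d=2$, and with $2^NN^{O(1)}$ for $d=3$.*

*Proof.* Compute $r$ by the FFT, as in [3], and evaluate (1) on the list of Corollary 1. For $d=2$, each candidate is a centered axis segment together with one of boundedly many fixed sets. With prefix sums of $r$ along the axes, $\sum_{u,v\in S}r(u-v)$ is updated in constant time when the segment grows by two points. ∎

For the lower bound, take a graph on $\{1,\dots,m\}$ with $m\ge2$, and an integer $\kappa$. For $\xi\in\{0,1\}^m$, let
$$H_0(\xi)=\sum_{\text{edges }ij}\xi_i\xi_j-\sum_{i=1}^m\xi_i+\kappa-\tfrac12.\tag{7}$$
Always $|H_0|\ge1/2$. Deleting one endpoint of each selected edge shows that $H_0$ takes a negative value exactly when the graph has an independent set of size $\kappa$.

**Theorem 3.** *For each fixed $d\ge3$, finding an optimal window is NP-hard, even for integer samples of magnitude $N^{O(1)}$. A $2^{o(N)}$-time algorithm would solve Independent Set on $m$ vertices in time $2^{o(m)}$.*

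*Proof.* Let $R=m+1$, and take the least $N>4R$ with $N\equiv1\pmod6$. Embed the plane in $\mathbb Z^{d-1}$ by appending zeros. For $1\le i\le m$, call the four points $(\pm i,\pm(R-i))$ *optional*. Let $T_\xi$ consist of $P'$, the planar diamond $\{|u_1|+|u_2|<R\}$, and the optional points with $\xi_i=1$. Every $T_\xi$ is a staircase, and its differences do not wrap around.

For $i<j$, consider the lag $t_{ij}=(i+j,j-i,0,\dots,0)$. Depending on their signs, two optional points with indices $k,l$ have coordinatewise absolute difference
$$(|k-l|,|k-l|),\quad(k+l,\,2R-k-l),\quad(|k-l|,\,2R-k-l)\quad\text{or}\quad(k+l,\,|k-l|).$$
The first coordinate of $t_{ij}$ exceeds the second, and their sum is below $2R$. Only the last form is therefore possible. It forces $\{k,l\}=\{i,j\}$ and occurs for exactly two ordered pairs. All other pairs involve at most one optional point, so
$$A_{S_{T_\xi}}(t_{ij})=2\xi_i\xi_j+(\text{an explicit affine function of }\xi).$$

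Together with Lemma 7, this realizes a function $H_1$ with $H_1(T_\xi)=H_0(\xi)$. The realizing function has polynomial $\ell_1$ norm, so $|H_1|\le M$ on all staircases for an explicit $M=N^{O(1)}$.

Add to $H_1(T)$ the number of nonoptional points at which $T$ differs from $T_{\mathbf 0}$, multiplied by $M+1$. The result $H$ is still realized, by Lemma 7. It equals $H_0(\xi)$ on $T_\xi$ and is at least $1$ on every other staircase.

Apply Lemma 6 with $1/\eta=N^{O(1)}$, and put $\gamma=\eta/(2N^{2d})$. The optimal loss is at most $\beta-\gamma$ if the independent set exists, and at least $\beta+\gamma$ otherwise.

It remains to round the signal. For each window, $\sqrt G$ is a seminorm of $y$ bounded by $\|y\|$. Replacing $y$ by $y'$ thus changes $G$ by at most $\|y-y'\|(\|y\|+\|y'\|)$. Here $\|y\|^2=r(0)\le C$, so approximating the samples on a grid of inverse polynomial spacing changes each loss by less than $\gamma/2$. The approximation takes polynomial time, and rescaling makes the samples integers. Since $N=O(m)$, both claims follow. ∎

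**Remark 1.** The Exponential Time Hypothesis excludes $2^{o(m)}$-time algorithms for Independent Set [10]. Under that hypothesis, the complexity for $d=3$ is $2^{\Theta(N)}$.

## VII. Extension to the Median Filter

Now let $G_A(w)=\min_x\sum_uw_u\|\tau_uy-x\|_1$, whose inner minimizer is a weighted moving median. Proposition 1 holds with the same proof.

**Theorem 4.** *For $d=2$, some minimizer of $G_A$ is a staircase contained in $\{\min(|u_1|,|u_2|)\le C\}$. Hence an optimum can be found in polynomial time.*

*Proof.* Let $S$ be an optimal staircase with output $x$ and loss $\lambda$. Put $h(u)=\|y-\tau_{-u}x\|_1-\lambda$, and write $h(B)$ for its sum over $B$. Then $h(S)=0$, and $h(B)\ge0$ for every translate $B$ of a staircase.

Let $\Delta=\max_i\|\tau_{e_i}x-x\|_1$, attained in direction $e$. The function $h$ changes by at most $\Delta$ between adjacent points. If $\Delta=0$, then $h=0$ and $P$ is optimal. Assume $\Delta>0$. From $h(P+u)\ge0$, we get $h(u)\ge-2\Delta$.

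*Segments.* Let $-M$ be the least value of $h(I)$ over segments of length at most $N$, including the empty one. We claim $M\le170\Delta$. This is clear if a minimizing $I$ has at most seven points.

Otherwise, drop an endpoint if necessary to make its length odd, and let $o$ be the center. Adding the six missing points of $P+o$ produces a translated staircase. Hence $0\le-M+2\Delta+6(h(o)+2\Delta)$. On the other hand, the seven central points sum to at least $7h(o)-12\Delta$, and the rest of $I$ consists of two segments. Hence $-M\ge7h(o)-12\Delta-2M$. Eliminating $h(o)$ proves the claim.

*Squares.* Let $z$ be the $3\times3$ moving median. Nine numbers $a_j$ with median $b$ satisfy $\sum_j|a_j-t|\ge\sum_j|a_j-b|+|t-b|$ for all $t$. Therefore $h(P+v)\ge\|z-\tau_{-v}x\|_1$, and
$$h(P+v)+h(P+v+e)\ge\Delta.$$
Let $Q=[-k,k]^2$ be the largest centered square in $S$. By pairing adjacent translates, the sum of $h(P+v)$ over all $P+v\subseteq Q$ is at least $(k-1)(2k-1)\Delta$. Subtracting this sum from $9h(Q)$ leaves $72k$ values of $h$, counted with multiplicity, each at least $-2\Delta$.

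The set $S\setminus Q$ is a disjoint union of at most $4(2k+1)$ segments. Thus
$$0=h(S)\ge\tfrac19\big[(k-1)(2k-1)-144k\big]\Delta-680(2k+1)\Delta,$$
which bounds $k$. Such a staircase is determined by boundedly many row and column lengths, so all $N^{O(1)}$ candidates can be tried. ∎

For hardness, we use threshold decomposition [11]. For a set $X$ of sample positions, let
$$V_X(S)=\sum_n\min\big\{|(n+S)\cap X|,\ |(n+S)\setminus X|\big\}.$$
This is nondecreasing under inclusion in $S$. Medians commute with thresholding, and $|a-b|$ is the length of the set of thresholds separating $a$ and $b$. Hence, for nested sets $Y_j$ and weights $a_j\ge0$,
$$y=\sum_ja_j\mathbf 1_{Y_j}\quad\Longrightarrow\quad|S|\,G_A(S)=\sum_ja_jV_{Y_j}(S).\tag{8}$$
Take the graph in (7), with $m$ larger than a fixed constant. Set $R=m+1$ and $K=R^2$.

**Lemma 8.** *For $U_i=\{n:1\le n_i\le K\}$ and any $d$-dimensional staircase $S$,*
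$$V_{U_i}(S)\ge2N^{d-1}\sum_{u\in S}\min(|u_i|,R+1),$$
*with equality if $S\subseteq[-R,R]^d$.*

*Proof.* Let $s_j$ count the points with $u_i=j$. For each $1\le k\le R+1$, there are $4N^{d-1}$ centers at distance exactly $k$ from the other part of the partition $\{U_i,U_i^c\}$. Such a window has at least $s_k+\dots+s_K$ points in the other part. It has at least $s_0+\dots+s_{K-k}$, which is no smaller, in its own part. Summing over $k$ gives the bound. If $S\subseteq[-R,R]^d$, the first count is exact and no other center contributes. ∎

Let $\mathcal F$ be the family of planar staircases between $\{\|u\|_1<R\}$ and $\{\|u\|_1\le R\}$. Its members are described by the indicators $\xi_0,\dots,\xi_R$ of the points $(i,R-i)$.

**Lemma 9.** *In polynomial time, one can construct at most $2R+\binom m2$ planar sets $X_j$ and polynomially bounded coefficients in $\frac14\mathbb Z$ such that all $b_j\ge0$ and*
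$$\Psi_1(T)=\gamma_0+\gamma_1|T|+\gamma_2V_{U_1}(T)+\gamma_3V_{U_2}(T)+\sum_jb_jV_{X_j}(T)$$
*equals $H_0(\xi_1,\dots,\xi_m)$ on $\mathcal F$.*

*Proof.* Let $T\in\mathcal F$ and $\sigma_n=|(n+T)\cap X|-|(n+T)\setminus X|$. Then $V_X(T)=\frac12\sum_n(|T|-|\sigma_n|)$.

*Affine terms.* For $X=U_2$, pairing $u$ with $-u$ shows that the center's part has a majority, with margin at least the length of the central row. Adding the point $(0,1-k)$, for $1\le k\le R$, therefore changes no majority. The resulting set has
$$V_X(T)=V_{U_2}(T)+|T|-\#\{u\in T:|u_2|\ge k\}.$$
So the form of $\Psi_1$ allows the negative of this count and, by exchanging the axes, of $\#\{u\in T:|u_1|\ge k\}$. On $\mathcal F$, the quantity
$$\#\{u\in T:|u_1|\ge k\}+\#\{u\in T:|u_2|\ge R+1-k\}-|T|$$
is constant, so both signs are allowed. Differences of consecutive counts, together with $|T|$ and constants, give every affine function of $\xi_0,\dots,\xi_R$.

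*Products.* Start from $X=U_2\cup\{(n_1,0):1\le n_1\le K\}$. The same pairing shows that the center's part has a majority. The margin is at least three, except at the four centers $(0,0)$, $(1,0)$ and $(\pm K,0)$, where it is one.

For an edge $ij$, add the point $-(i,R-i)$ and remove $(j,R-j)$. Each $\sigma_n$ changes by at most two. Outside the four exceptional centers its sign is fixed, so $|\sigma_n|$ is affine in $\xi$. The windows at $(\pm K,0)$ miss both modified points. The window at $(1,0)$ always misses the first and contains the second. At the origin,
$$|\sigma_0|=|-1+2\xi_i-2\xi_j|=1+2\xi_j-2\xi_i\xi_j.$$
Thus $V_X$ is $\xi_i\xi_j$ plus an affine function with integer coefficients. Sum over the edges and correct the affine part. ∎

**Theorem 5.** *For $d=3$, minimizing $G_A$ over tapered windows is NP-hard.*

*Proof.* Let $Z=\sum_{u\in\mathbb Z^2}\max(R-\|u\|_1,0)=\Theta(R^3)$, so $Z>36N$ for large $m$. By Lemma 8,
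$$\Psi_0(T)=\frac{V_{U_1}(T)+V_{U_2}(T)}{2N}-R|T|+Z$$
is zero on $\mathcal F$ and at least $1$ on every other planar staircase. For a sufficiently large integer $W=m^{O(1)}$, the function $\Psi=W\Psi_0+\Psi_1$ therefore takes a negative value exactly when the independent set exists. Including $U_1,U_2$ among the sets $X_j$, write
$$\Psi(T)=\gamma-\beta|T|+\sum_{j=1}^Ja_jV_{X_j}(T),$$
where $a_j\ge0$, $\beta>0$ and $J\le K-4$.

Define $a_0$ by $36N^2\sum_{j=0}^Ja_j=\gamma+18\beta$. Then $36N^2a_0-18\beta$ equals $W(Z-36N)$ plus a polynomially bounded term independent of $W$. Enlarging $W$ ensures $2N^2a_0\ge\beta$.

Now stack the planar sets. Let
$$Y_0=\{1\le n_3\le K\},\qquad Y_j=\{1\le n_3\le j+3\}\cup(X_j\times\{j+4\}).$$
Then $Y_1\subseteq\dots\subseteq Y_J\subseteq Y_0$, and we take $y=\sum_{j=0}^Ja_j\mathbf 1_{Y_j}$.

A flat window has $V_{Y_0}(S_T)=36N^2$. For $j\ge1$, the contributions to $V_{Y_j}(S_T)$ are:

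- $18N^2$ from centers in layers $0$ and $1$;
- $9N^2$ in total from layers $j+3$ and $j+5$;
- $9N^2+V_{X_j}(T)$ from layer $j+4$.

Since $|S_T|=|T|+18$, equation (8) yields
$$|S_T|\,(G_A(S_T)-\beta)=\Psi(T).$$

Finally, let $S$ be any staircase with central layer $T$. It contains $S_T$, and Lemma 8 gives $V_{Y_0}(S)\ge V_{Y_0}(S_T)+2N^2(|S|-|S_T|)$. The other terms in (8) do not decrease, and $2N^2a_0\ge\beta$. Hence $|S|(G_A(S)-\beta)\ge\Psi(T)$. It follows that $\min G_A<\beta$ exactly when the graph has an independent set of size $\kappa$. ∎

## VIII. Discussion and Conclusion

The one-dimensional result of [3] has two parts, and they stop at different dimensions. Optimality of rectangles already fails for images, by a factor of order $N$. The short candidate list and the linearithmic algorithm survive for images, with each candidate consisting of one segment and a bounded core. For volumes, no subexponential list suffices, and no polynomial algorithm exists unless P = NP.

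The constants in Theorems 1 and 4 are large, so the algorithms are not practical as stated, and the smallest possible core remains to be determined. Our hardness results do not exclude approximation within a fixed relative error. For the median we have located the same computational threshold, but we have not shown that Theorem 1 holds for it.

## References

[1] J. S. Simonoff, *Smoothing Methods in Statistics*. Springer, 1996.

[2] M. Nagao and T. Matsuyama, "Edge preserving smoothing," *Computer Graphics and Image Processing*, vol. 9, pp. 394–407, 1979.

[3] K. Gokcesu and H. Gokcesu, "Smoothing with the best rectangle window is optimal for all tapered rectangle windows," arXiv:2203.02997, 2022.

[4] K. Gokcesu and H. Gokcesu, "An auto-regressive formulation for smoothing and moving mean with exponentially tapered windows," arXiv:2206.14749, 2022.

[5] K. Gokcesu and H. Gokcesu, "Formulation of weighted average smoothing as a projection of the origin onto a convex polytope," arXiv:2303.11958, 2023.

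[6] N. Kravitz and S. Steinerberger, "The smoothest average: Dirichlet, Fejér and Chebyshev," arXiv:2007.13700, 2020.

[7] J. Gaitán, C. Garzón and J. Madrid, "The smoothest average and some extremal problems for polynomials," arXiv:2604.25074, 2026.

[8] H. L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, "Computational complexity of norm-maximization," *Combinatorica*, vol. 10, pp. 203–225, 1990.

[9] P. L. Hammer and A. A. Rubin, "Some remarks on quadratic programming with 0-1 variables," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 67–79, 1970.

[10] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, pp. 512–530, 2001.

[11] J. P. Fitch, E. J. Coyle and N. C. Gallagher, "Median filtering by threshold decomposition," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 32, pp. 1183–1188, 1984.
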